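# The decrease attainable with negative curvature in incoherent box-constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic form over the box $[-1,1]^n$ for large $n$. The Hessians need not be random. They are assumed to be bounded, to have a limiting eigenvalue distribution $\nu$, and to be incoherent, meaning that their powers are close entrywise to multiples of the identity. We give a variational formula for a constant $\mathcal E(\nu)$ and show that suitably scaled directions of negative curvature reach the value $-(\mathcal E(\nu)-\varepsilon)n$, with a number of matrix-vector products independent of $n$. For randomly rotated Hessians, the constant is optimal among all methods whose output is an odd, uniformly Lipschitz function of a Gaussian seed. The same holds for Paley matrices if the method respects their symmetry. For randomly rotated Hessians, the value is also reached by any descent method that enforces the second-order condition on a fixed number of barrier subproblems. As an application, the rows and columns of every large Hadamard matrix can be signed so that its entries add up to at least $0.912\,n^{3/2}$.

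**Key words.** Nonconvex quadratic programming – Negative curvature – Barrier methods – Free probability

## 1. Introduction

Consider the nonconvex quadratic program

$$\begin{aligned}\min_x\quad& f(x)=x^TQx\\ \text{s.t.}\quad&-1\le x_i\le 1,\quad i=1,\dots,n,\end{aligned}\tag{1}$$

where $Q$ is symmetric. The centre of the box is stationary, so any progress from it is due to negative curvature. We ask how much progress can be made.

Directions of negative curvature are normally used to obtain limit points that satisfy second-order conditions, as in Moré and Sorensen [19]. Moguerza and Prieto [17] built them into an interior-point method with vectors of barrier and penalty parameters. They left open how such directions should be scaled, and they assessed their benefit by experiment. Both questions are difficult for arbitrary data, since even finding a local minimizer of a quadratic over a polytope is NP-hard [1].

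We address both questions for large problems (1) whose Hessians are bounded and incoherent, with a limiting eigenvalue distribution $\nu$. The precise assumptions are A.1–A.3 in Section 5. The answer is a constant $\mathcal E(\nu)$, defined in (4), with three properties.

- On every such sequence of problems, random or not, the value $-(\mathcal E(\nu)-\varepsilon)n$ can be reached with a bounded number of products by $Q$ (Theorem 1).
- No odd, uniformly Lipschitz function of a Gaussian seed improves on the constant, however much computation is spent on $Q$ (Theorem 2). This requires either a stronger form of incoherence, which randomly rotated matrices have, or a transitive symmetry shared by the matrix and the method.
- Under the stronger form of incoherence, the same value is reached by following approximate second-order points of a fixed number of barrier subproblems, whatever descent method computes them (Theorem 3).

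The closest earlier work concerns Gaussian data. Subag [21] used negative curvature to optimize Gaussian polynomials on a sphere, and proposed following local optimizers of a corrected objective on the cube. For Gaussian $Q$, problem (1) is the Sherrington–Kirkpatrick model. Montanari [18] solved it to any fixed relative accuracy, under a conjecture since established by Lopatto [15] and Chen [7]. Herman et al. [11] give a fully polynomial scheme. El Alaoui, Montanari and Sellke [10] introduced the martingale control problem that (4) generalizes. Jekel, Sandhu and Shi [13] took Gaussian steps in the extreme eigenspaces of a diagonally shifted Hessian and analysed them by free probability. Our directions follow that design, which also resembles the walks of Bansal [4].

Huang and Sellke [12] bounded the performance of algorithms that are Lipschitz in the Gaussian data, and also outlined a bound based on the internal randomness of an algorithm. Our class of methods differs from theirs, as it places no restriction on the dependence on $Q$. Reading a Lipschitz algorithm as a controlled diffusion is an idea also used by Huang, Sellke and Sun for the perceptron.

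Outside the Gaussian case, Marinari, Parisi and Ritort [16] argued heuristically that some explicit matrices behave like random rotations of their spectra. Results of this kind for message-passing iterations are proved in [9, 23]. We know of no earlier determination of an optimal attainable value for a general spectrum, or for explicit matrices such as Paley's. The main tool here is Lemma 3. It shows that a Lipschitz use of randomness cannot destroy incoherence, and it gives both the guarantee and its converse.

Section 2 introduces the notation and the constant $\mathcal E(\nu)$. Section 3 constructs the search directions, and Section 4 the barrier subproblems. The main results are stated in Section 5 and applied in Section 6. Their proofs are in the Appendix.

## 2. Notation and basic quantities

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{tr}_n=n^{-1}\operatorname{tr}$. For symmetric $H$, the matrix $H_-=\max(-H,0)$ is its negative part. Componentwise projection onto $[-K,K]$ is denoted by $\operatorname{clip}_K$. Matrices belong to sequences indexed by their order $n$, and the constants $C,c>0$ do not depend on $n$.

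A sequence of possibly random matrices $W$ is *bounded* if $\|W\|\le C$ surely. It is *diffuse* if it is bounded and

$$\frac1n\,\mathbb E\sum_{i,j}W_{ij}^4\to0.\tag{2}$$

We use three elementary facts.

- **D.1** Diffuseness is preserved by sums and by multiplication by bounded diagonal matrices.
- **D.2** If $W$ is diffuse and $U$ is bounded, then $n^{-1}\mathbb E\sum_{ij}W_{ij}^2U_{ji}^2\to0$, by the Cauchy–Schwarz inequality. In particular, the diagonal of $W$ tends to zero in mean square.
- **D.3** We have $\sum_{ij}W_{ij}^4\le\|W\|^2\|W\|_F^2$. Hence a bounded sequence is diffuse if it can be approximated arbitrarily well, in terms of $\limsup n^{-1}\mathbb E\|\cdot\|_F^2$, by diffuse sequences with a common bound.

### 2.1. The attainable decrease

Let $\nu$ be a probability measure on $[-\beta,\beta]$, let $\lambda_{\min}$ be the smallest point of its support, and put $G(\zeta)=\int(\lambda+\zeta)^{-1}d\nu(\lambda)$. For a square-integrable random variable $v\ge0$, define

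$$\Gamma(v)=\inf_{\zeta>-\lambda_{\min}}\left\{\zeta\,\mathbb Ev^2-\frac{\operatorname{Var}v}{G(\zeta)}\right\}.\tag{3}$$

For a vector $v$, the same notation refers to a uniformly chosen component. Lemma 2 will identify $\Gamma(v)$ as the negative curvature per variable available to a random direction whose components have standard deviations $v_i$.

We can write

$$\Gamma(v)=\mathbb Ev^2\cdot\gamma\!\left(\frac{(\mathbb Ev)^2}{\mathbb Ev^2}\right),\qquad \gamma(r)=\inf_{\zeta>-\lambda_{\min}}\left\{\zeta-\frac{1-r}{G(\zeta)}\right\}.$$

The function $\gamma$ is nondecreasing on $[0,1]$. Since $1/G(\zeta)\le\zeta+\beta$ and $\gamma(1)=-\lambda_{\min}$, it satisfies $|\gamma|\le\beta$. It is concave and upper semicontinuous, and therefore continuous.

Call a continuous martingale $(M_t)_{0\le t\le1}$ *admissible* if $M_0=0$, $|M_t|\le1$, and its quadratic variation is $\int_0^tu_s^2\,ds$ for some process $u\ge0$. Define

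$$\mathcal E(\nu)=\sup_{M\text{ admissible}}\int_0^1\Gamma(u_t)\,dt.\tag{4}$$

The martingale describes the path of a typical variable, and $u_t$ is the scale of its steps.

### 2.2. The free model

We use standard facts from free probability [22]. For a probability space $\Omega$, let $\mathcal A$ be the free product of $L^\infty(\nu)$ and $L^\infty(\Omega)$, with its faithful trace $\tau$. Let $q$ be the identity function in the first factor. It represents $Q$, while functions on $\Omega$ represent diagonal matrices.

A *chain* is a product

$$p_1(q)\,\phi_1\,p_2(q)\cdots\phi_{r-1}\,p_r(q),\qquad r\ge1,$$

where the $p_j$ are polynomials with $\int p_j\,d\nu=0$ and the $\phi_j\in L^\infty(\Omega)$ have mean zero. By repeated centring, every polynomial $w$ in $q$ and some functions on $\Omega$ can be written as $\Delta(w)$ plus terms of the form $\phi\cdot\text{chain}\cdot\phi'$. Here $\Delta(w)$ is a polynomial in those functions alone. Freeness means that $\Delta$ is the conditional expectation onto $L^\infty(\Omega)$.

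Suppose that bounded diagonal matrices $\phi_n$ are assigned to the members of an algebra of functions $\phi$, respecting constants, sums and products. We say that they *follow the free model* if $\mathbb E\operatorname{tr}_n\phi_n\to\mathbb E\phi$ and every chain becomes diffuse when $Q$ and $\phi_n$ replace $q$ and $\phi$. In that case D.1 and D.2 give, for every polynomial $w$,

$$w_n-\Delta(w)_n\ \text{ is diffuse},\qquad \mathbb E\operatorname{tr}_nw_n\to\tau(w).\tag{5}$$

Uniform polynomial approximation extends these conclusions about traces and diagonals to expressions involving $(q+\phi)_-$.

## 3. Computation of the search directions

Each direction is determined by two vectors. One gives the scale of each component. The other is a diagonal shift of the Hessian, which plays the role of a vector of barrier parameters.

### 3.1. The scales

Let $Z_0,Z_1,\dots$ be independent standard normal variables.

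**Lemma 1.** *For every $\varepsilon>0$ there are an integer $T$ and functions $v_k=v_k(Z_0,\dots,Z_{k-1})$, $1\le k\le T$, such that $Y=\sum_kv_kZ_k$ satisfies*

$$\sum_{k=1}^T\Gamma(v_k)\ge\mathcal E(\nu)-\varepsilon,\qquad \mathbb E(|Y|-1)_+^2\le\varepsilon^2.\tag{6}$$

*Each $v_k$ is positive, even and almost everywhere continuous, and takes finitely many values, all with positive probability.*

### 3.2. The shifts

**Lemma 2.** *Let $v\in L^\infty(\Omega)$ be nonnegative, and let $\varepsilon>0$.*

*(a) If $d\in L^\infty(\Omega)$ and $q+d\succeq0$, then $\mathbb E(dv^2)\ge\Gamma(v)$.*

*(b) There is a continuous function $d$ of $v$ with $q+d\succeq0$ and $\mathbb E(dv^2)\le\Gamma(v)+\varepsilon$.*

*(c) If $v$ is positive and takes finitely many values, there are $\rho>0$ and a function $d$ of $v$ such that $\Sigma=\rho(q+d)_-$ satisfies $\Delta(\Sigma)=v^2$ and $\tau(q\Sigma)\le-\Gamma(v)+\varepsilon$.*

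### 3.3. The algorithm

Take $v_k$ from Lemma 1. Take $\rho_k$ and $d_k$ from Lemma 2(c), applied to $v_k$ with tolerance $\varepsilon/T$. These data depend only on $\nu$ and $\varepsilon$.

> **Algorithm NC**
>
> Draw independent standard normal vectors $g^0,\dots,g^T\in\mathbb R^n$. Set $z^0=g^0$ and $y^0=0$.
>
> For $k=1,\dots,T$:
>
> 1. Form diagonal matrices $V_k,D_k$ by evaluating $v_k,d_k$ at $(z_i^0,\dots,z_i^{k-1})$ for each $i$.
> 2. Set $\Sigma_k=\rho_k(Q+D_k)_-$ and $h^k=\Sigma_k^{1/2}g^k$.
> 3. Set $y^k=y^{k-1}+h^k$ and $z^k=V_k^{-1}h^k$.
>
> Return $x=\operatorname{clip}_1(y^T)$.

The direction $h^k$ lies in the negative eigenspace of $Q+D_k$.

Eigenvalue computations can be avoided. By a *program* we mean a finite list of operations, independent of $n$, that starts from $g^0,\dots,g^T$. Each operation either multiplies an available vector by $Q$, or applies an odd Lipschitz function $\mathbb R^m\to\mathbb R$ componentwise to $m$ available vectors. We will show that programs approximate Algorithm NC arbitrarily well.

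The output of a program is an odd function of the seed $(g^0,\dots,g^T)$. For bounded $Q$, its Lipschitz constant is independent of $n$. It also commutes with every signed permutation that leaves $Q$ invariant.

## 4. The barrier subproblems and their parameters

The second method is deterministic. It uses the merit function of [17], with zero multipliers, for some auxiliary constraints on the distribution of the variables.

Take an admissible martingale with bounded $u$, and a small $\theta>0$. Let $\chi$ be a smooth probability density supported in $[-\theta,\theta]$. For $|y|\le1$, define

$$\begin{aligned}
p_t(y)&=(1-\theta)\,\mathbb E\chi\big(y-(1-2\theta)M_t\big)+\theta/2,\\
a_t(y)&=(1-\theta)(1-2\theta)^2\,\mathbb E\big[u_t^2\chi\big(y-(1-2\theta)M_t\big)\big]\big/p_t(y),
\end{aligned}\tag{7}$$

and extend both functions by zero. Put $\kappa=\sup_t(\|a_t\|_\infty+\|a_t''\|_\infty)$ and $\omega_k=\pi k/2$.

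Given integers $J,K$ and numbers $\rho,\mu>0$, define for $j=0,\dots,J$

$$L_j(x)=f(x)-\mu\sum_{i=1}^n\log(1-x_i^2)+n\sum_{k=1}^K\rho_{jk}\,|c_{jk}(x)|^2,\tag{8}$$

where

$$c_{jk}(x)=\frac1n\sum_{l=1}^ne^{\mathrm i\omega_kx_l}-\int e^{\mathrm i\omega_ky}p_{j/J}(y)\,dy,\qquad \rho_{jk}=\frac{2\rho\,e^{-\kappa j/J}}{1+\omega_k^4}.$$

Let $x_i^0$ be the $i/(n+1)$ quantile of $p_0$. Given a tolerance $\eta>0$, we accept any interior points $x^1,\dots,x^J$ such that

$$L_j(x^{j+1})\le L_j(x^j),\qquad \nabla^2L_j(x^{j+1})\succeq-\eta I,\qquad 0\le j<J.\tag{9}$$

Such points exist, since each $L_j$ has an interior minimizer. No condition is imposed on the gradient.

## 5. Theoretical results

We use the following assumptions on the sequence $Q$.

- **A.1** $\|Q\|\le\beta$, and the empirical eigenvalue distribution of $Q$ converges weakly to $\nu$.
- **A.2** (Incoherence.) For every $k$, the sequence $Q^k-(\int\lambda^kd\nu)I$ is diffuse.
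- **A.3** (Uniform incoherence.) The product $p_1(Q)D_1\cdots D_{r-1}p_r(Q)$ is diffuse whenever the $p_j$ are polynomials with $\int p_j\,d\nu=0$ and the $D_j$ are bounded deterministic diagonal matrices with $\operatorname{tr}_nD_j\to0$.

Assumption A.2 is the case $r=1$ of A.3. It is often immediate for explicit matrices, as Section 6 shows.

The main difficulty is that the diagonal matrices produced by an algorithm depend on $Q$. The next lemma lets us replace them by their means.

**Lemma 3.** *Let $g$ be a standard normal vector, independent of a random element $\omega$. Let $P_1,\dots,P_r$ be bounded deterministic matrices. Let $D_1,\dots,D_{r-1}$ be bounded diagonal matrices depending on $(\omega,g)$, whose diagonals are Lipschitz in $g$ uniformly in $n$ and $\omega$. Put $\bar D_j=\mathbb E[D_j\mid\omega]$. If $P_a\bar D_a\cdots\bar D_{b-1}P_b$ is diffuse for all $a\le b$, then $P_1D_1\cdots D_{r-1}P_r$ is diffuse.*

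Assumption A.3 can be met for every spectrum.

**Lemma 4.** *Let $Q=O\Lambda O^T$, where $\Lambda$ is diagonal and satisfies A.1, and $O$ is a uniformly distributed orthogonal matrix. Then A.3 holds almost surely.*

We now state the main results. In them the sequence $Q$ is fixed, and probabilities refer only to the seed.

**Theorem 1.** *Assume A.1 and A.2. For every $\varepsilon>0$ there is a program, depending only on $\nu$, $\beta$ and $\varepsilon$, whose output $x$ is feasible for (1) and satisfies*

$$f(x)\le-(\mathcal E(\nu)-\varepsilon)\,n$$

*with probability at least $1-e^{-cn}$, for all large $n$.*

Call a map $x:\mathbb R^N\to[-1,1]^n$ *symmetric* if there is a group of signed permutation matrices $\Pi$, transitive on the indices, with the following property. For each $\Pi$ in the group, $\Pi Q\Pi^T=Q$, and there is an orthogonal matrix $U$ with $x(Ug)=\Pi x(g)$ for all $g$.

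**Theorem 2.** *Assume A.1 and A.2. Let $x:\mathbb R^N\to[-1,1]^n$ be odd and $L$-Lipschitz, with $L$ independent of $n$. The dimension $N$ and the map may depend on $Q$ in any way. Suppose that A.3 holds or that the maps are symmetric. Then, for standard normal $g$ and every $\varepsilon>0$,*

$$f(x(g))\ge-(\mathcal E(\nu)+\varepsilon)\,n$$

*with probability at least $1-e^{-cn}$, for all large $n$.*

Programs are odd and uniformly Lipschitz, and they are symmetric whenever $Q$ has a transitive group. Thus $\mathcal E(\nu)$ is the exact threshold in both cases of Theorem 2. Under A.3, the theorem covers, for example, any fixed number of projected gradient steps from a projected Gaussian start, with arbitrary bounded preconditioners computed from $Q$. It does not cover all polynomial-time methods, nor the iterations allowed by (9).

**Theorem 3.** *Assume A.1 and A.3. For every $\varepsilon>0$, the parameters of Section 4 can be chosen, depending only on $\nu$, $\beta$ and $\varepsilon$, so that for all large $n$ every sequence satisfying (9) has*

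$$f(x^J)\le-(\mathcal E(\nu)-\varepsilon)\,n.$$

## 6. Examples

### 6.1. Hadamard and Paley matrices

Let $\nu_\pm$ give mass $1/2$ to each of $-1$ and $1$. Then $1/G(\zeta)=\zeta-1/\zeta$. It follows that $\gamma(r)=2\sqrt{r(1-r)}$ for $r\le1/2$, and $\gamma(r)=1$ otherwise.

Take for $M$ a Brownian motion stopped at $\pm1$. By homogeneity, any finite time interval can be rescaled to $[0,1]$. Let $p(t)$ be the probability that the motion has not stopped by time $t$. Then $\Gamma(u_t)=p\,\gamma(p)$ and $\int_0^\infty p\,dt=1$. With $y=e^{-\pi^2t/8}$,

$$p=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,y^{(2j+1)^2}.$$

If $p\le1/2$ then $y<0.4$, and the alternating series for $p$ and $p'$ give

$$-p'\ge\frac{\pi^2}{8}(1-3y^8)\,p\ge0.998\,\frac{\pi^2}{8}\,p.$$

Therefore

$$\mathcal E(\nu_\pm)\ge1-\frac{8}{0.998\,\pi^2}\int_0^{1/2}\Big(1-2\sqrt{p(1-p)}\Big)dp=1-\frac{4-\pi}{0.998\,\pi^2}>0.9128.$$

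**Corollary 1.** *For every Hadamard matrix $H$ of sufficiently large order $n$, there are $x,y\in\{-1,1\}^n$ with $x^THy\ge0.912\,n^{3/2}$.*

*Proof.* For any sequence of Hadamard matrices, put

$$Q=-\frac1{\sqrt n}\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.$$

Then $Q^2=I$, $\operatorname{tr}Q=0$ and $|Q_{ij}|\le n^{-1/2}$. So A.1 and A.2 hold with $\nu_\pm$, and Theorem 1 applies in dimension $2n$. As $f$ is affine in each variable, its output can be moved to a vertex without increasing $f$. ∎

The classical constant, due to Brown and Spencer [6] and Best [5], is $\sqrt{2/\pi}\approx0.798$. No constant above one is possible.

For a prime $n\equiv1\pmod4$, the Paley matrix has entries $Q_{ab}=n^{-1/2}\left(\frac{a-b}{n}\right)$, given by the Legendre symbol. It satisfies $Q^2=I-\mathbf 1\mathbf 1^T/n$ and $Q^3=Q$, so A.1 and A.2 hold with $\nu_\pm$. Translations act transitively. Hence $\mathcal E(\nu_\pm)$ is the exact threshold for symmetric, odd, uniformly Lipschitz methods on these explicit problems.

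Assumption A.2 cannot be dropped. Let $S$ be the symmetric conference matrix of order six, which has zero diagonal, other entries $\pm1$, and $S^2=5I$. At a vertex, $x^TSx/2$ is an odd integer of modulus at most $3\sqrt5$, so $|x^TSx|\le10$. A block-diagonal $Q$ with blocks $S/\sqrt5$ therefore has spectrum $\nu_\pm$, but $f\ge-0.746\,n$ on the whole box.

### 6.2. The semicircle law

For the semicircle law on $[-2,2]$ we have $\zeta=G+1/G$, and so $\Gamma(v)=2\,\mathbb Ev\,(\mathbb Ev^2)^{1/2}$. For the Gaussian orthogonal ensemble with this limit, $n^{-1}\min f\to-2P_*$ almost surely, where $P_*\approx0.763$ is Parisi's constant [3]. The diagonal is negligible, so the limit is the same on the box and on its vertices. Conditioning on the eigenvalues and using Lemma 4 and Theorem 1, we get $\mathcal E\le2P_*$.

For the reverse inequality we use [10], Theorem 3 and Corollary 2.2 with their proofs. If the zero-temperature Parisi functional has a strictly increasing minimizer, they give admissible martingales with $\mathbb Eu_t^2=1$ on $[0,t_*]$ and $\int_0^{t_*}\mathbb Eu_t\,dt\to P_*$ as $t_*\to1$. Chen [7] proves this hypothesis. Hence $\mathcal E=2P_*\approx1.526$, whereas the rounding constant $2/\pi$ of [20] would give $4/\pi\approx1.273$.

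Consequently, among all sequences satisfying A.1 and A.2 with the semicircle law, the Gaussian one has asymptotically the highest minimum. On it, Theorems 1 and 3 give points within $\varepsilon n$ of the global minimum.

## 7. Conclusions

For incoherent box-constrained quadratic programs, the spectrum of the Hessian determines a scaling of the directions of negative curvature and a guaranteed decrease. Under uniform incoherence or symmetry, no odd, uniformly Lipschitz method improves on that decrease. Under uniform incoherence, the second-order condition on suitable barrier subproblems is enough to obtain it.

The results are asymptotic. We have not estimated how the parameters grow as $\varepsilon\to0$, and we have not treated general equality constraints.

## A. Appendix

### A.1. Proof of Lemma 1

Choose an admissible martingale with value at least $\mathcal E(\nu)-\varepsilon/2$. On an extension of its probability space, $M=\int u\,dB$ for a Brownian motion $B$. Both $\int\Gamma(u_t)\,dt$ and $\int u\,dB\in L^2$ are continuous functions of $u\in L^2(dt\times\mathbb P)$. We may therefore replace $u$ by a nonnegative adapted process that is constant on $T$ equal intervals.

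Put $v_k=u_{(k-1)/T}/\sqrt T$ and $Z_k=\sqrt T\,(B_{k/T}-B_{(k-1)/T})$. For a close enough approximation, (6) holds with strict inequalities.

The variable $Z_k$ is independent of $(v_1,Z_1,\dots,Z_{k-1},v_k)$. By sampling successively from conditional laws, we can realize the same joint law with $v_k$ a measurable function of $(|Z_0|,Z_1,\dots,Z_{k-1})$. Here $|Z_0|$ supplies the auxiliary randomness. Replacing each argument $Z_j$ by $\operatorname{sign}(Z_0)Z_j$ makes $v_k$ even, and changes neither its law nor that of $|Y|$. Finally, approximate each $v_k$ in $L^2$ by a positive even step function. ∎

### A.2. Proof of Lemma 2

(a) By rounding $d$ upwards and passing to the limit, we may assume that it takes finitely many values. Fix $\delta>0$, and choose a function $q'$ of $q$ with finitely many values such that $q+\delta\preceq q'\preceq q+2\delta$. Then $q'+d\succeq\delta$.

For self-adjoint $b$, let $K_b$ be the inverse of the decreasing function $\zeta\mapsto\tau((b+\zeta)^{-1})$, defined for $\zeta>-\min\operatorname{spec}b$. Additivity of the $R$-transform [22] states that, for small $c>0$,

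$$K_{q'+d}(c)=K_{q'}(c)+K_d(c)-1/c.$$

The right side is real analytic on $(0,\infty)$, because $q'$ and $d$ have finite spectra. The left side is real analytic up to $c_0=\tau((q'+d)^{-1})$, where it vanishes. Thus $\zeta=K_{q'}(c_0)$ and $y=K_d(c_0)$ satisfy $\zeta+y=1/c_0$.

Since $d+y>0$ and $\mathbb E(d+y)^{-1}=c_0$, the Cauchy–Schwarz inequality gives $\mathbb E((d+y)v^2)\ge(\mathbb Ev)^2/c_0$. Hence

$$\mathbb E(dv^2)\ge\zeta\,\mathbb Ev^2-\operatorname{Var}(v)/c_0.$$

Also $q+\zeta+2\delta\succeq q'+\zeta\succ0$, so $G(\zeta+2\delta)\le c_0$. The right side is therefore at least $\Gamma(v)-2\delta\,\mathbb Ev^2$. Let $\delta\to0$.

(b) We first prove that positive invertible elements $b_1,b_2$ of the two free factors $\mathcal A_1,\mathcal A_2$ satisfy

$$\tau(b_1^{-1})\,b_1+\tau(b_2^{-1})\,b_2\succeq1.\tag{10}$$

Estimates of this type are classical in the computation of free spectra; see Lehner [14].

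The space $L^2(\mathcal A)$ is the orthogonal sum of the constants and the spans of alternating products of centred elements. Let $\Pi_j$ project onto the constants and the products whose first factor is not in $\mathcal A_j$. Then $\Pi_1+\Pi_2\succeq I$.

Under the identification $L^2(\mathcal A)=L^2(\mathcal A_j)\otimes\operatorname{range}\Pi_j$, left multiplication by $b_j$ acts on the first factor, and $\Pi_j$ projects that factor onto the constants. The inequality $|\tau(\xi)|^2\le\tau(b_j^{-1})\,\tau(b_j|\xi|^2)$ on $L^2(\mathcal A_j)$ thus gives $\tau(b_j^{-1})b_j\succeq\Pi_j$. This proves (10).

Take $b_1=q+\zeta$ and $b_2=(v+\delta)^{-1}$. Then $q+d\succeq0$ for

$$d=\zeta-\frac1{G(\zeta)}\left(1-\frac{\mathbb Ev+\delta}{v+\delta}\right),$$

and $\mathbb E(dv^2)\le\zeta\,\mathbb Ev^2-(\operatorname{Var}v-\delta\,\mathbb Ev)/G(\zeta)$. Choose $\zeta$ nearly optimal in (3), and then $\delta$ small.

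(c) For $\rho\ge1$, minimize

$$\mathbb E(dv^2)+\frac\rho2\,\tau\big((q+d)_-^2\big)$$

over the finite-dimensional space of functions $d$ of $v$. Since $v>0$ and $\tau((q+d)_-^2)\ge\mathbb E(\beta+d)_-^2$, this function is coercive uniformly in $\rho$. Its value at $d=\beta$ does not depend on $\rho$. So its minimizers $d_\rho$ are bounded, and $\tau((q+d_\rho)_-^2)=O(1/\rho)$.

Put $\Sigma=\rho(q+d_\rho)_-$. As $\Delta(\Sigma)$ is a function of $v$, stationarity gives $\Delta(\Sigma)=v^2$. Consequently

$$\tau(q\Sigma)=\tau((q+d_\rho)\Sigma)-\mathbb E(d_\rho v^2)\le-\mathbb E(d_\rho v^2).$$

Every limit point $d$ of $d_\rho$ as $\rho\to\infty$ satisfies $q+d\succeq0$. Part (a) completes the proof. ∎

### A.3. Proof of Lemma 3

Write $D_j=\bar D_j+(D_j-\bar D_j)$ and expand the product. Each term has the form

$$W=B_1E_1B_2\cdots E_{m-1}B_m,$$

where the $B_j$ are diffuse and depend only on $\omega$. The $E_j$ are bounded, diagonal and Lipschitz in $g$, with conditional mean zero. We show by induction on $m$ that every such product is diffuse. The case $m=1$ is the hypothesis.

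Let $\mathbb E'$ and $\operatorname{Var}'$ be conditional on $\omega$, and put $W^{ab}=B_aE_a\cdots B_b$. For a bounded matrix $U$ depending only on $\omega$, the chain rule gives

$$\big\|\nabla_g(W^{am}U)_{ij}\big\|^2\le C\sum_{l=a}^{m-1}\sum_s(W^{al})_{is}^2\,(W^{l+1,m}U)_{sj}^2.\tag{11}$$

Every $W^{al}$ in this sum is diffuse by induction.

*The fluctuation.* Take $a=1$ and $U=I$. The inner sum in (11) is an entry of the product of the entrywise squares of $W^{1l}$ and $W^{l+1,m}$. The second of these has bounded row and column sums, and hence bounded norm. Apply the Gaussian inequality $\mathbb E'|F-\mathbb E'F|^4\le C\,\mathbb E'\|\nabla F\|^4$ to each entry of $W$. This yields

$$\mathbb E\sum_{ij}(W-\mathbb E'W)_{ij}^4\le C\sum_{l<m}\mathbb E\sum_{is}(W^{1l})_{is}^4=o(n).$$

*The mean.* Put $\bar W=\mathbb E'W$ and $U=\bar W^TB_1$. Since $\mathbb E'E_1=0$,

$$\|\bar W\|_F^2=\sum_i\mathbb E'\big[(E_1)_{ii}(W^{2m}U)_{ii}\big]\le C\sum_i\big(\operatorname{Var}'(W^{2m}U)_{ii}\big)^{1/2}.$$

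By the Gaussian Poincaré inequality, (11) with $a=2$, and D.2, the expected sum of these variances is $o(n)$. Hence $\mathbb E\|\bar W\|_F^2=o(n)$, and $\bar W$ is diffuse by D.3. ∎

### A.4. Proof of Lemma 4

By linearity it is enough to treat countably many choices of the $p_j$, and matrices $D_j$ with $\|D_j\|\le1$ and zero trace. Fix the $p_j$, let $W$ be the product in Assumption A.3, and put $F=n^{-1}\sum_{ij}W_{ij}^4$. If $S,S'$ are independent diagonal matrices of independent random signs, then

$$F=\mathbb E_{S,S'}\operatorname{tr}_n\big(SWS'W^TSWS'W^T\big).$$

A uniformly rotated matrix is asymptotically free, in expectation, from any bounded deterministic family with convergent joint moments [8]. The displayed product alternates between asymptotically centred factors. Conditioning on the signs and passing to subsequences, we get $\mathbb E_OF\to0$ uniformly in the $D_j$.

We may take $O\in SO(n)$. The function $F$ is $Cn^{-1/2}$-Lipschitz in $O$ for the Frobenius norm. Concentration on $SO(n)$ [2, Section 4.4] gives

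$$\mathbb P(F>\mathbb E_OF+\delta)\le e^{-c\delta^2n^2}.$$

Also, $F$ is $C$-Lipschitz in the $D_j$ for the spectral norm, and these matrices have a $\delta$-net of size at most $(C/\delta)^{rn}$. A union bound and the Borel–Cantelli lemma give $\sup_{D_j}F\to0$ almost surely. ∎

### A.5. Proof of Theorem 1

For a bounded, almost everywhere continuous function $\phi(Z_0,\dots,Z_k)$, put $\phi_n=\operatorname{diag}(\phi(z_i^0,\dots,z_i^k))$. We prove by induction on $k$ that these matrices follow the free model.

Assume the claim for $k-1$. Then (5) and Lemma 2(c) give

$$\frac1n\,\mathbb E\sum_i\big((\Sigma_k)_{ii}-(V_k)_{ii}^2\big)^2\to0,\qquad \lim\mathbb E\operatorname{tr}_n(Q\Sigma_k)\le-\Gamma(v_k)+\frac\varepsilon T.\tag{12}$$

Condition on $\omega=(g^0,\dots,g^{k-1})$. The vector $z^k=V_k^{-1}\Sigma_k^{1/2}g^k$ is a bounded linear image of $g^k$. By (12), the conditional variances of its components tend to one in mean square.

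Let $\phi$ be bounded and Lipschitz, and put $\bar\phi=\mathbb E[\phi\mid Z_0,\dots,Z_{k-1}]$. It follows that

$$n^{-1}\,\mathbb E\big\|\mathbb E[\phi_n\mid\omega]-\bar\phi_n\big\|_F^2\to0.$$

This proves $\mathbb E\operatorname{tr}_n\phi_n\to\mathbb E\phi$. If $\phi$ has mean zero, so does $\bar\phi$. The induction hypothesis, D.3 and Lemma 3 then show that all chains with Lipschitz functions are diffuse.

The convergence of traces extends to almost everywhere continuous $\phi$ by weak convergence. Approximating such functions in $L^2$ by centred Lipschitz functions with a common bound, we extend the statement on chains by D.3. The case $k=0$ is the same argument with no conditioning, using Assumption A.2. The induction is complete.

The $h^k$ are martingale differences, so $\mathbb Ef(y^T)=\sum_k\mathbb E\operatorname{tr}(Q\Sigma_k)$. The components of $y^T$ have bounded fourth moments, and their average law tends to that of $Y$. Thus (6) gives $\limsup n^{-1}\mathbb E\|x-y^T\|^2\le\varepsilon^2$. Together with (12), this yields

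$$\limsup n^{-1}\mathbb Ef(x)\le-\mathcal E(\nu)+2\varepsilon+\beta\varepsilon(2+\varepsilon).\tag{13}$$

Next we show, again by induction, that $z^k$ and $h^k$ can be approximated arbitrarily well, in terms of $\limsup n^{-1}\mathbb E\|\cdot\|^2$, by programs using $g^0,\dots,g^k$.

Each of these vectors has the form $Ag^k$. Approximate the matrix function in $A$ by a polynomial, then the step functions by bounded even Lipschitz functions, and then the earlier vectors $z^j$ by programs $\hat z^j$. This gives a polynomial $\hat A$, in $Q$ and diagonal matrices, for which $n^{-1}\mathbb E\|A-\hat A\|_F^2$ is as small as desired. By independence,

$$\mathbb E\|(A-\hat A)g^k\|^2=\mathbb E\|A-\hat A\|_F^2.$$

Evaluate each monomial of $\hat Ag^k$ from the right. Every intermediate vector $w$ is conditionally Gaussian with bounded variances. Replace each diagonal multiplication $\phi(\hat z_i)w_i$ by $\phi(\hat z_i)\operatorname{clip}_K(w_i)$, which is an odd Lipschitz function of $(\hat z_i,w_i)$. The resulting error vanishes as $K\to\infty$, uniformly in $n$. This completes the second induction. All choices depend only on $\nu$, $\beta$ and the required accuracy.

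Hence some program ending with $\operatorname{clip}_1$ satisfies (13) with an additional error $\varepsilon$. If its Lipschitz constant is $L$, its objective value is a $2\beta L\sqrt n$-Lipschitz function of the seed. Gaussian concentration and a rescaling of $\varepsilon$ finish the proof. ∎

### A.6. Proof of Theorem 2

Let $B_t$ be a Brownian motion in $\mathbb R^N$, and define

$$F_t(b)=\mathbb E\,x(b+\sqrt{1-t}\,g),\qquad X_t=F_t(B_t),\qquad R_t=\nabla F_t(B_t).$$

Then $X_t$ is a martingale in the box, with $dX_t=R_t\,dB_t$ and $\|R_t\|\le L$. Oddness gives $X_0=0$. Therefore

$$\mathbb Ef(x(g))=\int_0^1\mathbb E\operatorname{tr}(QR_tR_t^T)\,dt.\tag{14}$$

Let $v_{t,i}\in[0,L]$ be the norm of row $i$ of $R_t$, and let $\iota$ be an independent uniform index. The martingale $(X_t)_\iota$ is admissible, with $u_t=v_{t,\iota}$. Thus $\int_0^1\Gamma(v_{t,\iota})\,dt\le\mathcal E(\nu)$ for every $n$. We claim that, for each $t\in(0,1)$,

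$$\liminf_n\big[\mathbb E\operatorname{tr}_n(QR_tR_t^T)+\Gamma(v_{t,\iota})\big]\ge0.\tag{15}$$

Gaussian integration by parts gives $\nabla F_t(b)=(1-t)^{-1/2}\,\mathbb E[x(b+\sqrt{1-t}\,g)\,g^T]$. By Bessel's inequality,

$$\|\nabla F_t(b)-\nabla F_t(b')\|_F\le L(1-t)^{-1/2}\|b-b'\|.$$

So the diagonal of $V=\operatorname{diag}(v_{t,i})$ is a uniformly Lipschitz function of $B_t$.

Take a subsequence that attains the lower limit in (15), and along which $v_{t,\iota}$ converges in law to some $v$. Let $\phi$ be a polynomial with $\mathbb E\phi(v)=0$. The deterministic diagonal matrix $\bar D=\mathbb E\phi(V)$ has $\operatorname{tr}_n\bar D\to0$.

Under Assumption A.3, the hypothesis of Lemma 3 follows at once. If instead the map is symmetric, all the $v_{t,i}$ have the same law. Then $\bar D=o(1)I$, and the hypothesis follows from Assumption A.2. In both cases the polynomials in $V$ follow the free model.

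Take $d$ from Lemma 2(b), with tolerance $\delta$. By (5), $\mathbb E\operatorname{tr}_n(Q+d(V))_-\to0$. Moreover,

$$\operatorname{tr}(QR_tR_t^T)\ge-L^2\operatorname{tr}(Q+d(V))_--\sum_id(v_{t,i})\,v_{t,i}^2.$$

Divide by $n$, take expectations and limits, and let $\delta\to0$. This proves (15).

The expression in (15) is bounded, so (14) and Fatou's lemma give $\liminf n^{-1}\mathbb Ef(x(g))\ge-\mathcal E(\nu)$. Gaussian concentration gives the probability bound. ∎

### A.7. Proof of Theorem 3

*A uniform curvature bound.* Fix $\Lambda$ and $K$. Suppose that $d\in[-\Lambda,\Lambda]^n$, $v\in[0,\Lambda]^n$, and $Q+\operatorname{diag}(d)$ has at most $2K$ negative eigenvalues. Then, uniformly in $d$ and $v$,

$$n^{-1}\sum_id_iv_i^2\ge\Gamma(v)-o(1).\tag{16}$$

Otherwise, take a violating sequence along which the empirical law of $(d_i,v_i)$ converges. By Assumption A.3, polynomials in these diagonal matrices follow the free model. In the limit $\tau((q+d)_-)=0$, and Lemma 2(a) gives a contradiction.

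*The targets.* The supremum in (4) can be restricted to bounded $u$. To see this, shrink $M$ slightly, truncate $u$ at a high level, and stop on reaching $\pm1$. By Doob's inequality, the change in $u$ is small in $L^2$.

The functions $a_t$ in (7) are supported in $[-1+\theta,1-\theta]$ and have uniformly bounded derivatives. Itô's formula gives $\partial_tp_t=\frac12(a_tp_t)''$. By direct integration and the Cauchy–Schwarz inequality,

$$\int a_tp_t=(1-\theta)(1-2\theta)^2\,\mathbb Eu_t^2,\qquad \int\sqrt{a_t}\,p_t\ge(1-\theta)(1-2\theta)\,\mathbb Eu_t.$$

Let $\Gamma_t(\sigma)$ denote $\Gamma(\sqrt{a_t(Y)})$ for $Y$ with law $\sigma$. Since $\gamma$ is continuous and nondecreasing, we can fix $M$ and $\theta$ so that

$$\int_0^1\Gamma_t(p_t)\,dt\ge\mathcal E(\nu)-\varepsilon,\qquad 2\beta\theta\le\varepsilon.\tag{17}$$

From now on, the constants in $O(\cdot)$ do not depend on $\rho$, $K$, $J$, $\mu$, $\eta$ or $n$.

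*An inequality for the penalty.* Work on the circle of length four. Let $\xi$ be a difference of two probability measures, put $\hat\xi_k=\int e^{-\mathrm i\omega_ky}d\xi$, and define

$$\|\xi\|_*^2=\sum_{k\in\mathbb Z}\frac{|\hat\xi_k|^2}{1+\omega_k^4},\qquad \psi(y)=\sum_{k\in\mathbb Z}\frac{\hat\xi_k\,e^{\mathrm i\omega_ky}}{1+\omega_k^4}.$$

Then $\psi\in H^3$, $\psi+\psi''''=4\xi$, and $\int(\psi^2+\psi''^2)=4\|\xi\|_*^2$. Integration by parts gives

$$4\int a_t\psi''\,d\xi=\int a_t\psi\psi''-\int a_t\psi'''^2+\frac12\int a_t''\psi''^2\le4\kappa\|\xi\|_*^2.\tag{18}$$

Truncating the sums to $|k|\le K$ changes $\|\xi\|_*^2$ and $\psi''$ uniformly by $O(1/K)$. Denote the truncation of $\psi$ by $\psi_K$.

*One update.* Put $t=j/J$, $r=\rho e^{-\kappa t}$ and $x=x^{j+1}$. Let $\sigma$ be the empirical law of the components of $x$, and take $\xi=\sigma-p_t$. The penalty in (8) is $n\Psi$, where $\Psi$ is $r$ times the truncation of $\|\xi\|_*^2$. Its Hessian is $2r\operatorname{diag}(\psi_K''(x_i))$ plus a matrix of rank at most $2K$.

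With $b(y)=-\log(1-y^2)$, set

$$d_i=\begin{cases}r\psi_K''(x_i)+\frac\mu2b''(x_i)+2\eta,&|x_i|\le1-\theta,\\ \beta+\beta^2/\eta,&\text{otherwise}.\end{cases}$$

Restrict the second condition in (9) to the first set of indices. A Schur complement argument then shows that $Q+\operatorname{diag}(d)$ becomes positive semidefinite after a correction of rank at most $2K$. Apply (16) with $v_i=\sqrt{a_s(x_i)}$, which vanishes on the second set. For every $s$,

$$r\int a_s\psi_K''\,d\sigma\ge\Gamma_s(\sigma)-O(\mu+\eta)-o(1).\tag{19}$$

On the other hand, the equation for $p_t$ gives

$$\frac{L_{j+1}(x)-L_j(x)}n=\int_t^{t+1/J}\left[-\kappa\Psi-r\int a_s\psi_K''\,p_t\,dy\right]ds+O(\rho/J^2).$$

Substitute $p_t=\sigma-\xi$ and use (18) and (19). With the first condition in (9), this yields

$$\frac{L_{j+1}(x^{j+1})-L_j(x^j)}n\le-\int_t^{t+1/J}\Gamma_s(\sigma)\,ds+\frac1J\,O\!\left(\frac\rho K+\frac\rho J+\mu+\eta\right)+o(1).\tag{20}$$

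*Choice of the parameters.* Given $\rho$, choose $K,J$ large and $\mu,\eta$ small, so that the errors in (20) add up to at most $\varepsilon$ for large $n$. At $x^0$, the penalty divided by $n$ tends to zero, the barrier term is $O(\mu n)$, and $f(x^0)\le(2\beta\theta+o(1))n$. We may therefore also require $L_0(x^0)\le2\varepsilon n$.

Since $|\Gamma_s|\le\beta\kappa$ and $f\ge-\beta n$, inequalities (9) and (20) bound $\Psi$ at every $x^{j+1}$ by a constant independent of $\rho$. Hence

$$\|\sigma-p_t\|_*^2=O(1/\rho+1/K).$$

The functions $a_s$ and $\sqrt{a_s}$ are bounded and equicontinuous. If $\rho$, $K$ and $J$ are large enough, it follows that $|\Gamma_s(\sigma)-\Gamma_s(p_s)|\le\varepsilon$ throughout (20). Summing (20) and using (17), we obtain

$$f(x^J)\le L_J(x^J)\le-(\mathcal E(\nu)-5\varepsilon)\,n.$$

Rescaling $\varepsilon$ completes the proof. ∎
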